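\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,semicolon]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\sD}{\mathbb{D}}
\newcommand{\sS}{\mathbb{S}}
\newcommand{\sH}{\mathbb{H}}
\newcommand{\Nout}[1]{\mathbb{N}_{#1}^{\mathrm{out}}}
\newcommand{\Nin}[1]{\mathbb{N}_{#1}^{\mathrm{in}}}
\newcommand{\fRF}{\hat f_{\mathrm{RF}}}

\title{A Short Regret Proof for\\ Graph-Aided Online Multi-Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online multi-kernel learning (MKL) becomes cheaper when a feedback graph decides which kernels are evaluated in each round. Ghari and Shen bounded the regret of such an algorithm by chaining three regret lemmas with a uniform approximation theorem for random features. This paper derives their bound from one potential function and one application of Markov's inequality. The argument needs no intermediate regret bound, no covering of the input space and no external concentration theorem. Every term of the original bound is matched or improved, and the exponent of the failure probability no longer depends on the input dimension. The bound for graph refinement follows from the same computation.
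\end{abstract}

\section{Introduction}
Learning a nonlinear function from a stream of samples is a basic task in regression and classification. Kernel methods make this task convex, and the random features (RFs) of \citet{Rahimi2007} keep the cost of a round from growing with time. When no suitable kernel is known beforehand, one can run a learner for every kernel in a dictionary and combine the predictions \citep{Shen2019}. For large dictionaries, a graph can restrict each round to a few kernels \citep{Ghari2020}.

\citet{Ghari2021} built this graph from kernel similarities and called the resulting algorithm SFG-MKL.\footnote{Theorem numbers and comparisons of proofs refer to the 2021 preprint. An expanded journal version is \citet{Ghari2023}.} Their main theorem bounds its regret against the best function in the kernels' Hilbert spaces. The proof compares the algorithm with a node, the node with a kernel learner, and the learner with a fixed RF predictor, each in a separate lemma. It then invokes the uniform kernel approximation theorem of \citet{Rahimi2007}, which rests on a covering argument.

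Uniform approximation is known to be more than learning requires. \citet{Rahimi2008} approximate a single target function in mean square, and \citet{Sutherland2015} give dimension-free bounds on the mean square kernel error. Approximation of a single target also underlies the regret bounds of \citet{Li2022} and \citet{Rokhlin2025} for other online kernel algorithms. However, the failure probability of Ghari and Shen is proportional to the second moment of the kernel's spectral distribution. It therefore tends to zero for wide kernels, which the usual Hoeffding and McDiarmid bounds do not.

This paper gives a short proof of the full bound in two steps. First, Markov's inequality for the function $\cosh-1$ controls the average RF error on the data. Convexity of this function removes the need for a union bound, and its vanishing at zero preserves the second-moment factor. Second, one potential compares the algorithm directly with the best function, round by round. This step follows the potential-function method \citep{Bansal2019} and uses the classical one-step estimates for exponential weights \citep{Auer2002} and gradient descent \citep{Zinkevich2003}, all of which are derived below. The entire proof of the main theorem is Appendix~\ref{ap:A}. The other appendices treat graph refinement, norm penalties and the meaning of the expectation.

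\section{Preliminaries}
Fix samples $(\vx_1,y_1),\ldots,(\vx_T,y_T)$ in $\R^d\times\R$ and shift-invariant kernels $\kappa_1,\ldots,\kappa_N$ with $\kappa_k(\bm 0)=1$. Kernel $\kappa_k$ has a reproducing kernel Hilbert space $\sH_k$ and a spectral distribution $\pi_{\kappa_k}$, so that
\[
\kappa_k(\vx-\vx')=\E_{\vpsi\sim\pi_{\kappa_k}}\cos\big(\vpsi^\top(\vx-\vx')\big).
\]
Its second moment is $\sigma_k^2:=\E_{\vpsi\sim\pi_{\kappa_k}}\|\vpsi\|^2$. Draw $\vpsi_{k,1},\ldots,\vpsi_{k,D}$ independently from $\pi_{\kappa_k}$, and let $\vz_k(\vx)\in\R^{2D}$ have the entries $D^{-1/2}\sin(\vpsi_{k,m}^\top\vx)$ and $D^{-1/2}\cos(\vpsi_{k,m}^\top\vx)$. For every draw,
\begin{equation}\label{eq:rf}
\vz_k(\vx)^\top\vz_k(\vx')=\frac1D\sum_{m=1}^D\cos\big(\vpsi_{k,m}^\top(\vx-\vx')\big),
\qquad \|\vz_k(\vx)\|=1 .
\end{equation}

The prediction $\hat y$ at time $t$ incurs the loss $\gL(\hat y,y_t)$. As in the regret proof of \citet{Ghari2021}, the loss is treated as a function of the prediction and the label. Their problem formulation also allows a norm penalty, whose change under RF approximation their proof does not track. Appendix~\ref{ap:C} supplies that additional step.

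\section{Online Multi-Kernel Learning with Feedback Graph}
This section recalls SFG-MKL and then states its regret bound.

\subsection{Feedback Graph Construction}
Let $\gG$ be a directed graph on $\{1,\ldots,N\}$ with a self-loop at each node, and write $\Nout{k}$ and $\Nin{k}$ for the out- and in-neighborhoods of node $k$. Let $\sD$ be a dominating set, meaning that every node has an in-neighbor in $\sD$. Ghari and Shen join each kernel to the kernels nearest to it in $L^2$ distance. The analysis does not depend on this choice.

\subsection{Kernel Selection}
SFG-MKL has a learning rate $\eta>0$ and an exploration rate $\xi\in(0,1)$. It starts from node weights $u_{k,1}=1$, kernel weights $w_{k,1}=1$ and parameters $\vth_{k,1}=\bm0$. Put $U_t=\sum_k u_{k,t}$ and $W_{i,t}=\sum_{k\in\Nout{i}}w_{k,t}$. At time $t$ it draws a node $I_t$ from
\begin{equation}\label{eq:p}
p_{k,t}=(1-\xi)\frac{u_{k,t}}{U_t}+\frac{\xi}{|\sD|}\bm1_{k\in\sD}
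\end{equation}
and predicts
\begin{equation}\label{eq:pred}
\fRF(\vx_t)=\sum_{k\in\Nout{I_t}}\frac{w_{k,t}}{W_{I_t,t}}\,\vth_{k,t}^\top\vz_k(\vx_t).
\end{equation}
It observes the losses of the kernels in $\sS_t=\Nout{I_t}$, so kernel $k$ is observed with probability $q_{k,t}=\sum_{n\in\Nin{k}}p_{n,t}$. As is usual with graph feedback \citep{Alon2017}, the losses are estimated by
\begin{equation}\label{eq:est}
\ell_{k,t}=\frac{\gL(\vth_{k,t}^\top\vz_k(\vx_t),y_t)}{q_{k,t}}\bm1_{k\in\sS_t},
\qquad
\hat\ell_{k,t}=\frac{\gL(\fRF(\vx_t),y_t)}{p_{k,t}}\bm1_{I_t=k}.
\end{equation}
With $\nabla$ denoting the gradient in $\vth_{k,t}$, the updates are
\begin{equation}\label{eq:upd}
\begin{gathered}
u_{k,t+1}=u_{k,t}e^{-\eta\hat\ell_{k,t}},\qquad
w_{k,t+1}=w_{k,t}e^{-\eta\ell_{k,t}},\\
\vth_{k,t+1}=\vth_{k,t}-\eta\nabla\ell_{k,t}.
\end{gathered}
\end{equation}

\subsection{Regret Analysis}
Let $f^*\in\sH_{j^*}$ minimize the cumulative loss over $\sH_1\cup\dots\cup\sH_N$, written in its representer form
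\[
f^*(\vx)=\sum_{\tau=1}^T\alpha_\tau\kappa_{j^*}(\vx-\vx_\tau).
\]
Let $C$ be any number with $\sum_\tau|\alpha_\tau|\le C$. The constant of \citet{Ghari2021}, which is the maximum of such sums over the dictionary, is one admissible choice. The stochastic regret is
\[
\gR_T:=\sum_{t=1}^T\E_t\big[\gL(\fRF(\vx_t),y_t)\big]-\sum_{t=1}^T\gL(f^*(\vx_t),y_t),
\]
where $\E_t$ conditions on the features and on $I_1,\ldots,I_{t-1}$. The assumptions are those of the original analysis.

\smallskip\noindent
\textbf{(as1)} Each map $\vth\mapsto\gL(\vth^\top\vz_k(\vx_t),y_t)$ is convex.\\
\textbf{(as2)} On a ball $\|\vth\|\le C_{\vth}$ containing the iterates, these maps take values in $[0,1]$ and have gradients of norm at most $L$.\\
\textbf{(as3)} The kernels are as in Section~2, and $\|\vx_t\|\le1$ for all $t$.
\smallskip

Since $\|\vz_k(\vx_t)\|=1$, restricting to multiples of $\vz_k(\vx_t)$ shows that $\gL(\cdot,y_t)$ is convex and maps $[-C_{\vth},C_{\vth}]$ into $[0,1]$. In particular, the loss of \eqref{eq:pred} lies in $[0,1]$.

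\begin{theorem}\label{th:1}
Assume (as1)--(as3), let $\epsilon>0$, and put
\begin{equation}\label{eq:delta}
\delta:=\frac{32\min\{1,4\sigma_{j^*}^2\}}{D\epsilon^2}\,e^{-D\epsilon^2/8}
\ \le\ 2^8\Big(\frac{\sigma_{j^*}}{\epsilon}\Big)^2\exp\Big(-\frac{D\epsilon^2}{4d+8}\Big).
\end{equation}
With probability at least $1-\delta$ over the features, SFG-MKL satisfies, for every $i\in\Nin{j^*}$,
\begin{align}
\E[\gR_T]\le{}&\frac{\ln(N|\Nout{i}|)}{\eta}+\frac{C^2}{2\eta}+\epsilon LTC
+\Big(\xi+\frac{\eta N}{2}-\frac{\eta\xi}{2}\Big)T\nonumber\\
&+\frac\eta2\sum_{t=1}^T\E\Big[\frac1{\bar q_{i,t}}+\frac{L^2}{q_{j^*,t}}\Big],\label{eq:main}
\end{align}
where $\frac{1}{\bar q_{i,t}}=\sum_{k\in\Nout{i}}\frac{w_{k,t}}{q_{k,t}W_{i,t}}$ and $\E$ averages over the node draws.
\end{theorem}
\begin{proof}
Appendix~\ref{ap:A} gives the complete argument.
\end{proof}

This implies Theorem~3 of \citet{Ghari2021}, which has $(1+\epsilon)C^2$ in place of $C^2$ and the right side of \eqref{eq:delta} in place of $\delta$. Their statement does not display the outer expectation, although their proof takes it. It cannot be omitted, because Appendix~\ref{ap:D} shows that their inequality is false when read for individual sequences of draws.

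Since $\sD$ is dominating, $q_{k,t}\ge\xi/|\sD|$ for all $k$. For fixed $N$, $L$ and $C$, the choice $\eta=\epsilon=T^{-1/2}$, $\xi=T^{-1/4}$ therefore gives the rate $\mathcal O(T^{3/4})$ of the original paper. For $T\ge3$, any $D\ge32\epsilon^{-2}\ln T$ ensures $\delta\le T^{-4}$. This holds in every dimension, even when $\sigma_{j^*}=\infty$.

\section{Online Multi-Kernel Learning with Graph Refinement}
The refined algorithm SFG-MKL-R keeps all observation probabilities above a constant $\beta\in(0,1/N]$. At time $t$ it replaces $\sD$ in \eqref{eq:p} by
\begin{equation}\label{eq:Dt}
\sD_t'=\Big\{k:\ (1-\xi)\frac{u_{k,t}}{U_t}+\frac\xi N\ge\beta\Big\},
\end{equation}
and adds edges to $\gG$ until $\sD_t'$ is dominating. The set $\sS_t$ and the probabilities $q_{k,t}$ are computed in the enlarged graph. The prediction remains \eqref{eq:pred}, with the neighborhoods of $\gG$, as in the formula displayed by \citet{Ghari2021}. No claim is made for a variant that also averages the prediction over the added edges. The next result implies their Theorem~4.

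\begin{theorem}\label{th:2}
Assume (as1)--(as3), and let $\epsilon>0$ and $0<\beta\le1/N$. With probability at least $1-\delta$ over the features, SFG-MKL-R satisfies
\[
\E[\gR_T]\le\frac{2\ln N}{\eta}+\frac{C^2}{2\eta}+\epsilon LTC
+\Big(\xi+\frac\eta2\,\frac{L^2+N\beta+1}{\beta}-\frac{\eta\xi}2\Big)T .
\]
\end{theorem}
\begin{proof}
Appendix~\ref{ap:B} deduces this from the proof of Theorem~\ref{th:1}.
\end{proof}
Taking $\beta=1/N$ and $\eta=\epsilon=\xi=T^{-1/2}$ gives the rate $\mathcal O(\sqrt T)$.

\medskip\noindent
\textbf{Comparison with the original proof \citep{Ghari2021}.}
Three parts of the original argument are no longer needed. The first is the uniform approximation theorem, whose proof needs a net, a concentration bound at each net point, control of a random Lipschitz constant and an optimized radius \citep[see][]{Sutherland2015}. It was used to bound both the norm and the error of the RF comparator. Here the norm is bounded by the triangle inequality and the error by Lemma~\ref{lem:rf}. The second is the chain of three regret lemmas, since the node and kernel losses cancel within one round of the potential. The third is the Lipschitz comparison between $f^*$ and an RF predictor, since the tangent at the current iterate is compared with $f^*$ directly. The good event used here depends on the given samples, unlike the event of uniform approximation, and this is all that the theorem requires.

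\section{Conclusion}
The regret bound of SFG-MKL follows from the drift of one potential and an elementary tail bound for the average RF error. The same computation covers SFG-MKL-R. It also shows that the number of features needed for these guarantees does not depend on the input dimension.

\appendix

\section{Proof of Theorem \ref{th:1}}\label{ap:A}
Write $j=j^*$, $\sigma=\sigma_j$ and $\vpsi_m=\vpsi_{j,m}$. Define a comparator and its errors by
\[
\vth^*:=\sum_{\tau=1}^T\alpha_\tau\vz_j(\vx_\tau),\qquad
r_t:=\vth^{*\top}\vz_j(\vx_t)-f^*(\vx_t),\qquad
\bar r:=\frac1T\sum_{t=1}^T|r_t| .
\]
By \eqref{eq:rf}, $\|\vth^*\|\le C$ for every draw of the features. One intermediate lemma is needed, in which expectations are over the features.

\begin{lemma}\label{lem:rf}
Under (as3), $\Pr(\bar r>\epsilon C)\le\delta$.
\end{lemma}
\begin{proof}
The case $C=0$ is trivial, so rescale to $C=1$. Put
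\[
h_t(\vpsi):=\sum_\tau\alpha_\tau\cos\big(\vpsi^\top(\vx_t-\vx_\tau)\big),
\quad\text{so that}\quad
Dr_t=\sum_{m=1}^D\big(h_t(\vpsi_m)-\E h_t\big).
\]
We have $|h_t|\le1$ and $|h_t(\vpsi)-h_t(\bm0)|\le2\|\vpsi\|$. The summands are thus independent, centered, bounded by $2$, and of variance at most $v:=\min\{1,4\sigma^2\}$. Since $\bar r\le2$, we may assume $\epsilon\le2$. Let $s=\epsilon/4$ and $c=Ds^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and then convexity in $v\in[0,1]$,
\[
\E e^{\pm sDr_t}\le(1+vs^2)^D\le e^{vc}\le1+v(e^c-1).
\]
The function $\phi(x)=\cosh(sDx)-1$ is even and convex, so
$\E\phi(\bar r)\le\frac1T\sum_t\E\phi(r_t)\le v(e^c-1)$.
It is nonnegative and increasing on $[0,\infty)$, with
$\phi(\epsilon)=\frac12(e^{2c}-e^{-2c})^2\ge\frac12e^{2c}(e^c-1)^2$.
Markov's inequality gives
\[
\Pr(\bar r>\epsilon)\le\frac{2ve^{-2c}}{e^c-1}\le\frac{2ve^{-2c}}{c}=\delta. \qedhere
\]
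\end{proof}

Now fix features with $\bar r\le\epsilon C$ and a node $i\in\Nin{j}$. Consider the potential
\[
\Phi_t:=(1-\xi)\ln\frac{U_t}{u_{i,t}}+\ln\frac{W_{i,t}}{w_{j,t}}+\frac12\|\vth_{j,t}-\vth^*\|^2 .
\]
It is nonnegative because $j\in\Nout{i}$, and $\Phi_1\le\ln(N|\Nout{i}|)+C^2/2$.

Fix a round $t$ and omit its index from the algorithm's variables. Let $a_k\in[0,1]$ be the loss of \eqref{eq:pred} when node $k$ is drawn, let $b_k\in[0,1]$ be the loss of kernel $k$, and let $\vg=\nabla b_j$. Put $\bar u_k=u_k/U$ and $\bar w_k=\bm1_{k\in\Nout{i}}\,w_k/W_i$. All of these are determined before $I_t$ is drawn. By \eqref{eq:upd},
\begin{align*}
\Phi_{t+1}-\Phi_t={}&(1-\xi)\Big(\eta\hat\ell_i+\ln\sum_k\bar u_ke^{-\eta\hat\ell_k}\Big)
+\eta\ell_j+\ln\sum_k\bar w_ke^{-\eta\ell_k}\\
&+\eta\nabla\ell_j^\top(\vth^*-\vth_j)+\frac{\eta^2}2\|\nabla\ell_j\|^2 .
\end{align*}
Bound both logarithms by $\ln y\le y-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. By \eqref{eq:est}, the estimates $\hat\ell_k$, $\ell_k$, $\nabla\ell_j$ have conditional means $a_k$, $b_k$, $\vg$ and second moments at most $1/p_k$, $1/q_k$, $L^2/q_j$. Hence
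\begin{align}
\frac{\E_t[\Phi_{t+1}]-\Phi_t}{\eta}\le{}&
\Big[(1-\xi)a_i-\sum_k\bar w_kb_k\Big]+\Big[b_j+\vg^\top(\vth^*-\vth_j)\Big]\nonumber\\
&+\Big[\sum_k(1-\xi)\bar u_k\Big(\frac{\eta}{2p_k}-a_k\Big)\Big]
+\frac\eta2\Big(\frac1{\bar q_i}+\frac{L^2}{q_j}\Big).\label{eq:drift}
\end{align}

The first bracket is at most $0$, since $0\le a_i\le\sum_k\bar w_kb_k$ by convexity.

For the second bracket, let $\gamma$ be the slope of $\gL(\cdot,y_t)$ at $\hat y=\vth_j^\top\vz_j(\vx_t)$. Then $\vg=\gamma\vz_j(\vx_t)$ and $|\gamma|=\|\vg\|\le L$. A convex function lies above its tangent, so the bracket equals
\[
b_j+\gamma\big(f^*(\vx_t)-\hat y\big)+\gamma r_t\le\gL(f^*(\vx_t),y_t)+L|r_t| .
\]

For the third bracket, \eqref{eq:p} gives $(1-\xi)\bar u_k=p_k-\mu_k$ with $\mu_k\ge0$ and $\sum_k\mu_k=\xi$. As $a_k\le1$ and $p_k\le1$, the bracket equals
\[
\frac{\eta N}2-\sum_kp_ka_k+\sum_k\mu_k\Big(a_k-\frac{\eta}{2p_k}\Big)
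\le\frac{\eta N}2-\E_t\big[\gL(\fRF(\vx_t),y_t)\big]+\xi-\frac{\eta\xi}2 .
\]

Substituting these bounds into \eqref{eq:drift} yields
\begin{align*}
\E_t\big[\gL(\fRF(\vx_t),y_t)\big]-\gL(f^*(\vx_t),y_t)
\le{}&\frac{\Phi_t-\E_t[\Phi_{t+1}]}\eta+L|r_t|\\
&+\xi+\frac{\eta N}2-\frac{\eta\xi}2+\frac\eta2\Big(\frac1{\bar q_{i,t}}+\frac{L^2}{q_{j,t}}\Big).
\end{align*}
Sum over $t$ and average over the node draws. The potential terms telescope to at most $\Phi_1/\eta$, and $L\sum_t|r_t|\le\epsilon LTC$. This proves \eqref{eq:main}. \qed

\section{Proof of Theorem \ref{th:2}}\label{ap:B}
Appendix~\ref{ap:A} uses only two properties of the sampling rule. The numbers $p_{k,t}-(1-\xi)u_{k,t}/U_t$ are nonnegative and sum to $\xi$, and $q_{k,t}>0$ is the conditional probability that $k\in\sS_t$. Both hold for SFG-MKL-R, so \eqref{eq:main} holds for it as well.

The set \eqref{eq:Dt} contains every node of largest weight, because $\beta\le1/N$. Each $k\in\sD_t'$ has $p_{k,t}\ge\beta$, because $|\sD_t'|\le N$. Domination then gives $q_{k,t}\ge\beta$ for all $k$, and so $1/\bar q_{i,t}\le1/\beta$. Insert these bounds and $|\Nout{i}|\le N$ into \eqref{eq:main} with $i=j^*$. \qed

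\section{Extension to Norm Penalties}\label{ap:C}
Suppose that an RF predictor is charged $\mathcal C(\vth^\top\vz_k(\vx_t),y_t)+\lambda\Omega(\|\vth\|^2)$, with $\lambda\ge0$ and $\Omega$ nondecreasing. Suppose that $f^*$ is charged $\mathcal C(f^*(\vx_t),y_t)+\lambda\Omega(B^2)$, where $B=\|f^*\|_{\sH_j}$. Assume (as1)--(as3) and the two properties that the original proof also uses: the loss of a combination lies between $0$ and the weighted average of the kernel losses, and the cost is $L$-Lipschitz in the prediction. Then both theorems hold with the original failure probability, the right side of \eqref{eq:delta}.

To see this, let $\vth'$ be the projection of $\vth^*$ onto the ball of radius $B$, and use it in the potential in place of $\vth^*$. Its norm is at most $C$, and its penalty is at most that of $f^*$. By (as1), the second bracket of \eqref{eq:drift} is at most the loss of $\vth'$, and hence at most
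\[
\gL(f^*(\vx_t),y_t)+L|r_t|+L(\|\vth^*\|-B)_+ .
\]
Nothing else changes. Since $4d+8\ge12$, it remains to prove the following.

\begin{lemma}
Under (as3), the variable $Z:=\bar r+(\|\vth^*\|-B)_+$ satisfies
$\Pr(Z>\epsilon C)\le2^8(\sigma/\epsilon)^2e^{-D\epsilon^2/12}$.
\end{lemma}
\begin{proof}
Two classical inequalities are used, each for $u\ge0$. If changing any one of $n$ independent arguments changes $F$ by at most $b$, then $\Pr(F>\E F+bu\sqrt n)\le e^{-2u^2}$ \citep{McDiarmid1989}. If $S$ is a sum of independent $[0,1]$-valued variables, then $\Pr(\sqrt S>\sqrt{\E S}+u)\le e^{-2u^2}$. The latter is due to \citet{Okamoto1959} in the binomial case. In general it follows from the Chernoff bound $\Pr(S\ge y^2\E S)\le e^{-(2y^2\ln y-y^2+1)\E S}$ and the inequality $2y^2\ln y-y^2+1\ge2(y-1)^2$, both for $y\ge1$.

Rescale to $C=1$, and let $A(\vpsi)=|\sum_\tau\alpha_\tau e^{\sqrt{-1}\,\vpsi^\top\vx_\tau}|\in[0,1]$. Then $B^2=\E A^2$, $\|\vth^*\|^2=\frac1D\sum_mA(\vpsi_m)^2$ and $|A(\vpsi)-A(\bm0)|\le\|\vpsi\|$. Put $\hat\sigma^2=\frac1D\sum_m\|\vpsi_m\|^2$. Comparing $h_t$ and $A$ with their values at $\bm0$ gives $\bar r\le2(\hat\sigma+\sigma)$ and $\|\vth^*\|-B\le\hat\sigma+\sigma$. Thus $Z^2\le18(\hat\sigma^2+\sigma^2)$, and symmetry in the frequencies yields
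\begin{equation}\label{eq:sym}
\epsilon^2\Pr(Z>\epsilon)\le18\,\E\big[(\|\vpsi_1\|^2+\sigma^2)\bm1_{Z>\epsilon}\big]
\le36\sigma^2\sup_{\vpsi_1}\Pr(Z>\epsilon\mid\vpsi_1).
\end{equation}

Given $\vpsi_1$, each $r_t$ has second moment at most $(D+3)/D^2\le4/D$, and any other frequency changes $\bar r$ by at most $2/D$. The first inequality gives $\bar r\le2(1+u)/\sqrt D$ except with probability $e^{-2u^2}$. The second, with $S=\sum_{m\ge2}A(\vpsi_m)^2$, gives $\|\vth^*\|\le B+(1+u)/\sqrt D$ except with the same probability. Therefore
\[
\Pr\big(Z>3(1+u)/\sqrt D\mid\vpsi_1\big)\le2e^{-2u^2}\le2e^{6/5-3(1+u)^2/4},
\]
where the last step is $\frac54(u-\frac35)^2\ge0$. For $-1<u<0$ the final bound exceeds $1$, so it holds there too. Take $1+u=\epsilon\sqrt D/3$ and substitute into \eqref{eq:sym}. The claim follows because $72e^{6/5}<2^8$.
\end{proof}

\section{Necessity of the Expectation in Theorem \ref{th:1}}\label{ap:D}
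Take two Gaussian kernels and a graph with only self-loops, so that $\sD=\{1,2\}$. Let $\vx_t=\bm0$ and $\gL(\hat y,y_t)=(\hat y-1)^2/4$ for all $t$. Choose $\xi=\epsilon=1/20$ and $\eta=T^{-1/2}$, with $T\ge400$. Then $q_{k,t}\ge1/40$, so every iterate is a multiple of $\vz_k(\bm0)$ with coefficient in $[0,1]$. The assumptions hold with $C_{\vth}=L=C=1$, and $f^*$ has zero loss. Along every sequence of draws, the original bound without the outer expectation is $T/10+\mathcal O(\sqrt T)$.

Suppose that node $2$ is drawn in every round. Kernel $1$ then keeps the loss $1/4$, and $p_{1,t}\ge1/2$ because $u_{2,t}\le u_{1,t}=1$. Hence $\gR_T\ge T/8$, which violates the bound for a large fixed $T$. This event has probability at least $40^{-T}$ for every $D$, whereas the stated failure probability tends to $0$ as $D\to\infty$.

\end{document}
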